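# Exact Worst-Case Bounds for the Minimization of Strongly Convex Functionals under Affine Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**—We minimize a 1-strongly convex functional subject to $Ax=b$. Let $L$ bound the squared norm of $A$ and $R$ the norm of a dual solution. The dual fast gradient method of Anikin et al. guarantees a constraint residual of $18LR/N^2$ after $N$ steps. For strong convexity in the Euclidean norm, with $N$ and $R$ given, we construct a proximal method with residual at most $LR\tan(\pi/4N)/N\sim\pi LR/(4N^2)$ and duality gap at most $12LR^2/N^2$. In high dimension, no deterministic method using as many matrix-vector products has a smaller worst-case residual, even on linear systems. A version that needs neither $N$ nor $R$ has residual at most $LR/N^2$. For strong convexity in a $p$-norm, a method with exact four-dimensional searches has residual at most $\pi LR/N^2$ and a nonpositive gap.

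**Keywords:** strongly convex functionals, affine constraints, primal-dual methods, exact complexity, Chebyshev polynomials, lower bounds.

## 1. INTRODUCTION

This paper sharpens the main result of Anikin, Gasnikov, Dvurechensky, Tyurin, and Chernov [1] on the pair of problems
$$g(x)\to\min_{Ax=b,\ x\in Q},\qquad F(y)=\max_{x\in Q}\{\langle y,b-Ax\rangle-g(x)\}\to\min_{y\in\mathbb R^m}.\tag{1}$$
Throughout, $Q\subseteq\mathbb R^n$ is closed and convex, and $g:Q\to\mathbb R$ is lower semicontinuous and 1-strongly convex in the $p$-norm, $1\le p\le2$. A norm without a subscript is Euclidean. We assume that $\|Ax\|^2\le L\|x\|_p^2$ for all $x$ and that $F$ has a minimizer $y_*$ with $\|y_*\|\le R$. By [1, Theorem 2], the fast gradient method applied to $F$ meets the criterion
$$x\in Q,\qquad F(y)+g(x)\le\varepsilon,\qquad\|Ax-b\|\le\tilde\varepsilon\tag{2}$$
within $\max\{\sqrt{18LR^2/\varepsilon},\sqrt{18LR/\tilde\varepsilon}\}$ steps.

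For $p=2$, the order of the residual bound cannot be improved, so the remaining question is its constant. Later methods [2–4] lower it from 18 to 4, the best value we know of (see Remark 2). For linear systems, where $g(x)=\|x\|^2/2$, Chebyshev polynomials give $\pi/4$ (cf. [5]). We show that, for $p=2$, the optimal residual for linear systems is attained for every $g$ and $Q$, at each prescribed number of steps. This determines exactly how many multiplications by $A^{\mathrm T}$ a deterministic method needs for (2) in high dimension, when $R$ is known and $\varepsilon\ge16R\tilde\varepsilon$.

Section 2 introduces a family of proximal methods for $p=2$. In Section 3, we choose their parameters and obtain the main result (Theorem 2) and the matching lower bound. Section 4 treats all $p\in[1,2]$. There, assuming exact four-dimensional searches, we meet (2) in $\lceil\sqrt{\pi LR/\tilde\varepsilon}\,\rceil$ steps for every $\varepsilon\ge0$. We also show that, for $p=2$, deterministic methods that learn about $g$ only through the dual problem cannot have a constant below $\pi$.

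## 2. PRIMAL-DUALITY OF A REFLECTED PROXIMAL METHOD

Write $r(x)=Ax-b$, and let $x(y)$ be the maximizer in (1). The function $F$ is convex, and its gradient $\nabla F(y)=-r(x(y))$ is $L$-Lipschitz [6, Theorem 1]. Hence $x_*=x(y_*)$ solves the primal problem, and $g_*:=g(x_*)=-F(y_*)$.

In Sections 2 and 3, $p=2$. In all derivations we take $L=1$. The general case follows by dividing $A$ and $b$ by $\sqrt L$, which multiplies the dual variables and $R$ by $\sqrt L$. Since $\|A\|\le1$, the formula
$$|x|^2=\|x\|^2-\|Ax\|^2$$
defines a seminorm.

Given angles $\varphi_k\in(0,\pi/2)$, put $a_0=0$ and
$$a_k=a_{k-1}+\cos\varphi_k,\quad\sigma_k=a_k+a_{k-1},\quad\beta_k=\sigma_k\cos\varphi_k,\quad\lambda_k=\sigma_k\sin\varphi_k.$$
Then $\beta_k^2+\lambda_k^2=\sigma_k^2$ and $\sum_{j\le k}\beta_j=a_k^2$.

**Reflected proximal method (RPM)** ($z^0=0$, $S_0=U_0=V_0=0$).

1. $y^k=2V_{k-1}+\dfrac{2}{\cos\varphi_k}\,(U_{k-1}\sin\varphi_k+S_{k-1})$.

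2. $x^k=\arg\min\limits_{x\in Q}\Big\{g(x)+\langle y^k,Ax\rangle+\dfrac{a_{k-1}\|x\|^2-2\langle z^{k-1},x\rangle}{\cos\varphi_k}\Big\}$, and $r^k=r(x^k)$.

3. $z^k=\sigma_kx^k-z^{k-1}$, $\ S_k=\sigma_kr^k-S_{k-1}$, $\ U_k=U_{k-1}+\lambda_kr^k$, $\ V_k=V_{k-1}+\beta_kr^k$.

By induction, $S_k=Az^k-a_kb$. When the squares in step 3 are expanded, the terms with $\|r^k\|^2$ cancel, and we get
$$\big(\|U_k\|^2+\|V_k\|^2-\|S_k\|^2\big)-\big(\|U_{k-1}\|^2+\|V_{k-1}\|^2-\|S_{k-1}\|^2\big)=\beta_k\langle y^k,r^k\rangle.\tag{3}$$

Let $d^k=2(a_{k-1}x^k-z^{k-1})/\cos\varphi_k$ be the gradient of the last term in step 2 at $x^k$. Then $x^k$ minimizes the 1-strongly convex function $g(x)+\langle y^k,Ax\rangle+\langle d^k,x\rangle$ on $Q$. Therefore, for any $x\in Q$,
$$\langle d^k,x^k-x\rangle\le g(x)-g(x^k)+\langle y^k,r(x)-r^k\rangle-\tfrac12\|x^k-x\|^2.\tag{4}$$
The vectors $X_k=z^k-a_kx$ satisfy
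$$X_k+X_{k-1}=\sigma_k(x^k-x),\qquad X_k-X_{k-1}=(x^k-x+d^k)\cos\varphi_k.$$
Taking the scalar product of these identities and using (4), we obtain
$$\|X_k\|^2-\|X_{k-1}\|^2+\beta_k\langle y^k,r^k\rangle+\beta_k\big[g(x^k)-g(x)-\tfrac12\|x^k-x\|^2\big]\le\beta_k\langle y^k,r(x)\rangle.$$

Define
$$\hat x^k=\frac1{a_k^2}\sum_{j\le k}\beta_jx^j,\qquad\hat y^k=\frac1{a_k^2}\Big(\sum_{j\le k}\beta_jy^j+2a_kS_k\Big),\qquad\hat z^k=\frac{z^k}{a_k}.$$
Sum the last inequality over the first $k$ steps, apply (3), and substitute $\|X_k\|^2=|X_k|^2+\|S_k-a_kr(x)\|^2$. For every $x\in Q$, this gives
$$|X_k|^2+a_k^2\|r(x)\|^2+\|U_k\|^2+\|V_k\|^2+\sum_{j\le k}\beta_j\big[g(x^j)-g(x)-\tfrac12\|x^j-x\|^2\big]\le a_k^2\langle\hat y^k,r(x)\rangle.\tag{5}$$

We first use (5) at $x=x_*$. The function
$$D(x)=g(x)-g_*+\langle y_*,r(x)\rangle-\tfrac12\|x-x_*\|^2$$
is nonnegative on $Q$ by strong convexity. With $D_j=D(x^j)$, the bracket in (5) equals $D_j-\langle y_*,r^j\rangle$. Thus, for all $k\ge0$,
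$$|z^k-a_kx_*|^2+\|U_k\|^2+\|V_k-\tfrac12y_*\|^2+\sum_{j\le k}\beta_jD_j\le\tfrac14\|y_*\|^2\le\tfrac14R^2.\tag{6}$$
Still with $x=x_*$, we have
$$\sigma_k^2\|x^k-x_*\|^2=|X_k+X_{k-1}|^2+\|U_k-U_{k-1}\|^2+\|V_k-V_{k-1}\|^2.\tag{7}$$
By the triangle inequality and (6) at $k$ and $k-1$, the right-hand side is at most $R^2$. Since $\sum_{j\le k}\beta_j/\sigma_j=a_k$, it follows that
$$\|x^k-x_*\|\le\frac R{\sigma_k},\qquad\|\hat x^k-x_*\|\le\frac R{a_k},\qquad|\hat z^k-x_*|\le\frac R{2a_k}.\tag{8}$$

Now let $x\in Q$ be arbitrary. The function $g-\frac12\|\cdot-x\|^2$ is convex, so the sum in (5) is at least $a_k^2[g(\hat x^k)-g(x)-\frac12\|\hat x^k-x\|^2]$. Moreover,
$$\tfrac12\|\hat x^k-x\|^2=\tfrac12|\hat x^k-x|^2+\tfrac12\|r(\hat x^k)-r(x)\|^2\le|\hat z^k-x|^2+\|r(x)\|^2+|\hat x^k-\hat z^k|^2+\|r(\hat x^k)\|^2.$$
After division of (5) by $a_k^2$, its first two terms cancel the first two terms on the right here. The other two add up to at most $(\|\hat x^k-x_*\|+|\hat z^k-x_*|)^2$, because $\|\hat x^k-x_*\|^2=|\hat x^k-x_*|^2+\|r(\hat x^k)\|^2$. Maximizing over $x$, we find
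$$F(\hat y^k)+g(\hat x^k)\le\big(\|\hat x^k-x_*\|+|\hat z^k-x_*|\big)^2-\|V_k\|^2/a_k^2.\tag{9}$$

Finally, put $e=\|\hat x^k-x_*\|$. The inequality $D(\hat x^k)\ge0$ reads $g_*-g(\hat x^k)\le\langle y_*,V_k\rangle/a_k^2-e^2/2$. Add it to (9), and use (8) and $\langle y_*,V_k\rangle-\|V_k\|^2\le R^2/4$:
$$F(\hat y^k)+g_*\le\Big(e+\frac R{2a_k}\Big)^2-\frac{e^2}2+\frac{R^2}{4a_k^2}\le\frac{2R^2}{a_k^2}.\tag{10}$$

We have proved the following.

**Theorem 1.** *Let $p=2$ and $L=1$. For any angles $\varphi_k\in(0,\pi/2)$, the sequences generated by the RPM satisfy* (5)–(10) *for all $k\ge1$.*

**Remark 1.** An RPM step costs one multiplication by $A$, one by $A^{\mathrm T}$, and one proximal subproblem. For separable $g$ on a box, the subproblem splits into $n$ scalar problems, as does the computation of $x(y)$.

The scheme is related to the accelerated method of Chambolle and Pock [7] and to over-relaxed primal-dual splitting [8], and step 3 is a reflection of Peaceman–Rachford type. Choosing the next point so that a prescribed quadratic identity holds is an idea of Drori and Taylor [9]. The feature that yields the exact bound below is the use of two sums of residuals. The sum $V_k$ absorbs $y_*$, while $U_k$ controls the residual of the output.

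## 3. APPLICATION TO FUNCTIONALS THAT ARE STRONGLY CONVEX IN THE EUCLIDEAN NORM

First take $\varphi_k\equiv\pi/4$. Then $a_k=k/\sqrt2$, $\sigma_k=(2k-1)/\sqrt2$, and $U_k=V_k$. Inequality (6) implies
$$|z^k-a_kx_*|^2+2\|V_k-\tfrac14y_*\|^2\le R^2/8.$$
Hence $\|V_k\|\le R/2$ and $|\hat z^k-x_*|\le R/(2k)$. The right-hand side of (7) is now at most $R^2/2$. Thus $\|x^k-x_*\|\le R/(2k-1)$, and averaging gives $\|\hat x^k-x_*\|\le R/k$. By (9) and the equality $r(\hat x^k)=V_k/a_k^2$,
$$\|r(\hat x^k)\|\le\frac R{k^2},\qquad F(\hat y^k)+g(\hat x^k)\le\frac{9R^2}{4k^2}.\tag{11}$$

The same method can be run on the functional $2g$, whose dual solution is $2y_*$. Then (11) gives $\|r(\hat x^k)\|\le2R/k^2$. As $2g$ is 2-strongly convex, the last term in (4) doubles, and the terms $-\frac12\|x^j-x\|^2$ disappear from (5). Consequently, $2g(\hat x^k)-2g(x)\le\langle\hat y^k,r(x)\rangle$ on $Q$. In terms of the original $F$ and $g$,
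$$\|r(\hat x^k)\|\le\frac{2R}{k^2},\qquad F(\hat y^k/2)+g(\hat x^k)\le0.\tag{12}$$

Next, fix $N$ and consider the averages
$$\bar x^k=\frac1{\Lambda_k}\sum_{j\le k}\lambda_jx^j,\qquad\Lambda_k=\sum_{j\le k}\lambda_j.$$
By (6), $\|r(\bar x^N)\|\le R/(2\Lambda_N)$. The number $\Lambda_N$ is twice the area under a polygonal line with $N$ unit sides and vertices at heights $a_0,\dots,a_N$. This suggests taking a quarter of a regular $4N$-gon:
$$\theta=\frac\pi{4N},\qquad\varphi_k=(2k-1)\theta,\quad k=1,\dots,N.\tag{13}$$
For these angles,
$$a_k=\frac{\sin2k\theta}{2\sin\theta},\qquad\sigma_k=\cot\theta\,\sin\varphi_k,\qquad\lambda_k=\cot\theta\,\sin^2\varphi_k,\qquad\Lambda_N=\frac N2\cot\theta.$$
The last equality follows from $\varphi_k+\varphi_{N+1-k}=\pi/2$. Put
$$\gamma_N=\frac1{2\Lambda_N}=\frac1N\tan\frac\pi{4N}.$$
Then (6) and (10) give
$$\|r(\bar x^N)\|\le\gamma_NR,\qquad F(\hat y^N)+g_*\le8R^2\sin^2\theta\le\frac{5R^2}{N^2}.\tag{14}$$

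It remains to control $g$. The ratio $\lambda_j/\beta_j$ is large near $j=N$, so (6) does not give a good bound on $\sum\lambda_jD_j$. We therefore truncate the average when this sum is large. In that case, (6) leaves enough room to preserve the residual bound.

Let $H=4R^2/\pi$. If $\sum_{j\le N}\lambda_jD_j\le H$, put $w_j=1$ for all $j$. Otherwise, let $k$ be the first index at which the partial sum exceeds $H$. Put $w_j=1$ for $j<k$ and $w_j=0$ for $j>k$, and choose $w_k\in[0,1)$ so that $\sum w_j\lambda_jD_j=H$. In both cases, set
$$\Lambda'=\sum_jw_j\lambda_j,\qquad U'=\sum_jw_j\lambda_jr^j.$$

Consider the second case, and let $i=N-k+1$. For $j\le k$,
$$\beta_j/\lambda_j\ge\cot\varphi_k=\tan\big((2i-1)\theta\big)\ge i\theta.$$
Since $U'=(1-w_k)U_{k-1}+w_kU_k$, convexity and (6) yield
$$\|U'\|^2\le\frac{R^2}4-\sum_jw_j\beta_jD_j\le\frac{R^2}4-i\theta H=\frac{R^2}4\Big(1-\frac{4i}N\Big).$$
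In particular, $i\le N/4$, so $N\ge4$. Since $\lambda_j\le\cot\theta$, we also have
$$\Lambda'\ge\Lambda_N(1-2i/N)\ge\Lambda_N/2.$$
Now $1-4i/N\le(1-2i/N)^2$, and therefore $\|U'\|/\Lambda'\le\gamma_NR$.

Thus, in both cases, the point $x'=\sum w_j\lambda_jx^j/\Lambda'$ satisfies $\|r(x')\|\le\gamma_NR$. By (8), $\lambda_j\|x^j-x_*\|^2\le R^2\tan\theta$. Writing $\kappa=N\tan\theta=N^2\gamma_N$, we obtain from the convexity of $g$ that
$$g(x')-g_*\le\frac1{\Lambda'}\sum_jw_j\lambda_j\Big(D_j+\tfrac12\|x^j-x_*\|^2\Big)-\langle y_*,r(x')\rangle\le\frac{\kappa R^2}{N^2}\Big[\frac{\Lambda_N}{\Lambda'}\Big(\frac8\pi+\kappa\Big)+1\Big].$$
In the first case, $\Lambda'=\Lambda_N$ and $\kappa\le1$. In the second, $\Lambda_N/\Lambda'\le2$ and $\kappa\le4\tan(\pi/16)<0.8$. Either way,
$$g(x')-g_*\le7R^2/N^2.\tag{15}$$

The point $x'$ depends on the unknown numbers $D_j$, but it lies on the polygonal line with vertices $\bar x^1,\dots,\bar x^N$. Let $\tilde x^N$ minimize $g$ on this line subject to $\|r(x)\|\le\gamma_NR$. Finding it requires at most $N$ one-dimensional convex minimizations and no further matrix products. Since $g(\tilde x^N)\le g(x')$, relations (11), (12), (14), and (15) prove our main result.

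**Theorem 2.** *Let $p=2$, and let the RPM be applied to* (1) *after the normalization described in Section* 2. *In the original scale, the following statements hold.*

(a) *With $N$ and $R$ given and the angles* (13), *the method uses $N-1$ multiplications by $A^{\mathrm T}$ and $N$ by $A$, and*
$$\|A\tilde x^N-b\|\le\frac{LR}N\tan\frac\pi{4N},\qquad F(\hat y^N)+g(\tilde x^N)\le\frac{12LR^2}{N^2}.$$
*The residual bound also holds for $\bar x^N$, which does not depend on $R$.*

(b) *With $\varphi_k\equiv\pi/4$, the method needs neither $N$ nor $R$, and $(\hat x^k,\hat y^k)$ satisfies* (2) *as soon as*
$$k\ge\max\Big\{\sqrt{\frac{9LR^2}{4\varepsilon}},\ \sqrt{\frac{LR}{\tilde\varepsilon}}\Big\}.$$

(c) *If the method in* (b) *is run on $2g$, then $(\hat x^k,\hat y^k/2)$ satisfies* (2) *for every $\varepsilon\ge0$ as soon as $k\ge\sqrt{2LR/\tilde\varepsilon}$.*

**Remark 2.** Accelerated dual methods produce a certificate $F(y)+g(x)+\frac\alpha2\|r(x)\|^2\le0$. Together with $F(y)+g(x)\ge-R\|r(x)\|$, it gives a nonpositive gap and $\|r(x)\|\le2R/\alpha$. The method of [2] has $\alpha\ge N^2/(4L)$, which gives the residual constant 8. The optimized gradient method [3], whose dual certificate is described in [4], has $\alpha\sim N^2/(2L)$, which gives 4. Lemniscate acceleration [10] bounds the residual of the last point $x(y^N)$ with a constant of about 6.88. The constants in Theorem 2 are $\pi/4$ (asymptotically), 1, and 2.

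**Remark 3.** In (b) and (c), criterion (2) can be checked at every step without extra matrix products. If $A^{\mathrm T}r^k$ is computed once per step, then both $A^{\mathrm T}y^{k+1}$ and $A^{\mathrm T}\hat y^k$ follow from the recurrences.

We now show that $\gamma_N$ cannot be decreased. The argument is Nemirovski's [5]. We give it in full because the exact constant is needed in our normalization. Let $g(x)=\|x\|^2/2$, $Q=\mathbb R^n$, and, by scaling, $L=R=1$.

Let $\mathcal T_N$ be the Chebyshev polynomial of degree $N$. The polynomial
$$P(s)=-\gamma_N\mathcal T_N\big(\cos2\theta-(1+\cos2\theta)s\big)$$
satisfies $P(0)=0$ and $P'(0)=\gamma_NN\cot\theta=1$. At the points $0<s_1<\dots<s_N=1$ where the argument of $\mathcal T_N$ equals $\cos(j\pi/N)$, we have $P(s_j)=(-1)^{j-1}\gamma_N$.

Let $\ell_j$ be the Lagrange basis polynomials for these points. The sign of $\ell_j(0)$ is $(-1)^{j-1}$. Put $\omega_j=\gamma_N|\ell_j(0)|/s_j$. For any polynomial $q$ with $\deg q<N$ and $q(0)=1$, interpolation at zero gives
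$$\sum_j(-1)^{j-1}\omega_js_jq(s_j)=\gamma_N.$$
Taking $q(s)=P(s)/s$ shows that $\sum\omega_j=1$. By the Cauchy–Schwarz inequality, every such $q$ then satisfies
$$\sum_j\omega_js_j^2q(s_j)^2\ge\gamma_N^2.\tag{16}$$

Put $A_0=\operatorname{diag}(\sqrt{s_j})$ and $b_0=(s_j\sqrt{\omega_j})_j$. The dual solution is $-(\sqrt{\omega_j})_j$ and has norm 1. Orthonormalize the basis $\{A_0^{2i-1}b_0\}_{i=1}^N$ of the primal space and the basis $\{A_0^{2i-2}b_0\}_{i=1}^N$ of the dual space. In these bases, $b_0$ becomes $\|b_0\|e_1$, and $A_0$ becomes a matrix $B$ with $B_{ik}=0$ unless $k\le i\le k+1$. A vector whose last coordinate is zero has residual $-q(A_0^2)b_0$ for some $q$ as above. By (16), this residual has norm at least $\gamma_N$.

Consider a deterministic method making at most $N-1$ multiplications by $A^{\mathrm T}$ and at most $M$ by $A$. We take
$$A=\sum_{i,k}B_{ik}u_iv_k^{\mathrm T},\qquad b=\|b_0\|u_1,$$
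and construct the orthonormal systems $\{u_i\}$ and $\{v_k\}$ during the run. Initially only $u_1$ is fixed. At the $j$th multiplication by $A^{\mathrm T}$, choose $v_j$ and $u_{j+1}$ orthogonal to all vectors chosen or submitted so far in their respective spaces, including the current one. Since $B$ is bidiagonal, each answer involves only vectors already chosen.

When the method stops, complete the systems in the same way, with $v_N$ also orthogonal to the output. This is possible if $m\ge2N$ and $n\ge N+M+1$. We arrive at the following result.

**Theorem 3.** *Let $g(x)=\|x\|^2/2$, $Q=\mathbb R^n$, $m\ge2N$, and $n\ge N+M+1$. Suppose a deterministic method knows $g,b,L,R$ and accesses $A$ through at most $N-1$ multiplications by $A^{\mathrm T}$ and $M$ by $A$. Then, on some problem* (1) *with $p=2$, its output satisfies $\|Ax-b\|\ge\gamma_NLR$.*

**Remark 4.** Let $N_*$ be the least $N$ with $\gamma_NLR\le\tilde\varepsilon$, so that $N_*=\sqrt{\pi LR/(4\tilde\varepsilon)}+O(1)$. Note that $12/N^2\le16\gamma_N$. Hence, if $p=2$, $R$ is known, and $\varepsilon\ge16R\tilde\varepsilon$, Theorems 2 and 3 show that the deterministic complexity of (2) in high dimension is exactly $N_*-1$ multiplications by $A^{\mathrm T}$. We do not determine the exact complexity for smaller $\varepsilon$ or for unknown $R$.

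## 4. APPLICATION OF TWO RESIDUAL SUMS TO THE DUAL PROBLEM FOR AN ARBITRARY $p$-NORM

Let $p\in[1,2]$. Starting from $y^1=0$, put
$$x^k=x(y^k),\quad r^k=r(x^k),\quad t_k=\|r^k\|^2,\quad U_k=\sum_{j\le k}\frac{r^j}{t_j},\quad W_k=\sum_{j\le k}\frac{t_1+\dots+t_{j-1}}{t_j}\,r^j,$$
$$y^{k+1}\in\operatorname{Arg\,min}\{F(y):y\in\operatorname{span}(y^k,r^k,U_k,W_k)\},\qquad\bar x^k=\frac{\sum_{j\le k}x^j/t_j}{\sum_{j\le k}1/t_j}.\tag{17}$$
If $t_k=0$, the method stops with the exact solution $(x^k,y^k)$. It uses neither $L$ nor $R$. If the images of the four spanning vectors under $A^{\mathrm T}$ are stored, a step requires one multiplication by $A$ and one by $A^{\mathrm T}$.

We assume that the minima in (17) are attained. This holds if $Ax=b$ has a solution in the relative interior of $Q$. Indeed, a minimizer of $F$ on a subspace is a Lagrange multiplier for the constraints projected onto that subspace, and such a multiplier then exists [11, Theorem 28.2]. Entropy-linear programming on the simplex is covered, because there $x(y_*)>0$.

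The vector $r^{k+1}$ is orthogonal to $y^{k+1},y^k,r^k,U_k$, and $W_k$. In particular, $g(x^k)=-F(y^k)$. Since $F(y^k)$ is nonincreasing, convexity gives
$$F(y^N)+g(\bar x^N)\le0.\tag{18}$$
Orthogonality also gives $\|U_N\|^2=\sum1/t_k$, so that
$$\|r(\bar x^N)\|=\Big(\sum_{k\le N}1/t_k\Big)^{-1/2}.\tag{19}$$

For $L=1$, we use the standard inequality [12, Theorem 2.1.5]
$$F(y')\ge F(y)+\langle\nabla F(y),y'-y\rangle+\tfrac12\|\nabla F(y')-\nabla F(y)\|^2.$$
Applied to $(y',y)=(y^k,y^{k+1})$, $(y^N,y_*)$, and $(y_*,y^k)$, it yields
$$F(y^k)-F(y^{k+1})\ge\frac{t_k+t_{k+1}}2,\qquad F(y^N)-F(y_*)\ge\frac{t_N}2,\qquad\langle r^k,y_*\rangle\ge F(y^k)-F(y_*)+\frac{t_k}2.$$
Hence $\langle r^k,y_*\rangle\ge T_k$, where $T_k=t_k+\dots+t_N$ and $T_{N+1}=0$.

Consider $V=\sum_{k\le N}T_kr^k/t_k$. Its $k$th partial sum is $T_1U_k-W_k$, which is orthogonal to $r^{k+1}$. Therefore $\|V\|^2=\sum T_k^2/t_k\le\langle V,y_*\rangle$, and so $\sum T_k^2/t_k\le R^2$. Together with (19), this gives
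$$\|r(\bar x^N)\|\le c_NR,\qquad c_N:=\sup_{t_1,\dots,t_N>0}\Big(\sum_{k=1}^N\frac1{t_k}\cdot\sum_{k=1}^N\frac{T_k^2}{t_k}\Big)^{-1/2}.\tag{20}$$

We estimate $c_N$ as in Hardy's proof of Carlson's inequality [13]. The product in (20) is invariant under scaling of $t$, so we may assume that the two sums are equal. Their common value is
$$\frac12\sum_k\frac{1+T_k^2}{t_k}\ge\frac12\sum_k\frac1{\arctan T_k-\arctan T_{k+1}}\ge\frac{N^2}{2\arctan T_1}>\frac{N^2}\pi.$$
Conversely, take $T_k=\cot k\psi$ with $\psi=\pi/(2N+2)$. Then $(1+T_k^2)/t_k=\cot\psi+\cot k\psi\le(1+1/k)/\psi$. By the inequality of arithmetic and geometric means, we conclude that
$$\frac\pi{(N+1)(N+1+\ln N)}\le c_N\le\frac\pi{N^2}.\tag{21}$$

To state the matching lower bound, call a deterministic method *dual* if it knows $A,b,Q,L,R$ and learns about $g$ only through calls of the following kind. It names either a point $y$ or a subspace of the span of the earlier residuals. In the latter case, $y$ is a minimizer of $F$ on that subspace. The method receives $y$, $x(y)$, and $g(x(y))$. The method of [1] and method (17) are dual.

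Our construction is a primal version of Drori's hard function [14]. Let $p=2$, $m=2N$, $n=m+1$, $A=(I,0)$, and $b=0$. Fix $t_1,\dots,t_N>0$ and $\eta>0$. For orthonormal $u_1,\dots,u_N$, let $\Delta$ be the simplex with vertices $q_0=(0,\pm\eta)$ and $q_k=(\sqrt{t_k}\,u_k,0)$. For the moment take $Q=\Delta$ and
$$g(x)=\tfrac12\|x\|^2+h(x),\qquad h\Big(\sum_{k=0}^N\mu_kq_k\Big)=-\sum_{k=1}^N\mu_kT_k.$$
The barycentric coordinates of $x(y)$ minimize
$$\tfrac12\eta^2\mu_0^2+\sum_{k=1}^N\Big[\tfrac12t_k\mu_k^2+\mu_k\big(\sqrt{t_k}\langle y,u_k\rangle-T_k\big)\Big].$$
For $y_*=\sum(T_k+\eta^2)u_k/\sqrt{t_k}$, all partial derivatives at the vertex $\mu_0=1$ equal $\eta^2$. Hence $x(y_*)=q_0$, and $y_*$ is a dual solution.

Suppose that $y\perp u_k,\dots,u_N$. If $\mu_k<1$, the derivative in $\mu_k$ is less than $-T_{k+1}$. The derivatives in $\mu_0$ and in $\mu_j$, $j>k$, are at least $-T_{k+1}$. Thus $x(y)\in\operatorname{conv}(q_1,\dots,q_k)$.

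At the $k$th call, choose $u_k$ orthogonal to $u_1,\dots,u_{k-1}$ and to all points named so far. The $k$th answer then depends neither on $u_{k+1},\dots,u_N$ nor on the sign in $q_0$. Subspace minima exist because $F$ is convex, piecewise quadratic on finitely many polyhedra, and bounded below.

After $N$ calls, the method outputs a pair $(x,y)$. Choose the sign in $q_0$ so that $\pm x_n\le0$. If $x\in\Delta$, then $\mu_0=0$, and
$$\|Ax-b\|^2=\sum t_k\mu_k^2\ge\Big(\sum1/t_k\Big)^{-1}.$$
Given $\delta>0$, suitable $t$ and small $\eta$ make this residual at least $(c_N-\delta)\|y_*\|$. Rescaling $t$ and $\eta^2$ by a common factor gives $\|y_*\|=R$.

Finally, we pass to $Q=\mathbb R^n$, so that knowledge of $Q$ reveals nothing. Replace $h$ by
$$h_K(x)=\min_{x'\in\Delta}\{h(x')+K\|x-x'\|\}.$$
This can only increase $F$. It preserves $x(y)$ and $g(x(y))$ whenever $K\ge\|x(y)+A^{\mathrm T}y\|$, since $-x(y)-A^{\mathrm T}y$ remains a subgradient at $x(y)$. For large $K$, all $N$ answers and the solution $y_*$ therefore remain valid. If the output lies outside $\Delta$, its gap tends to infinity with $K$. This completes the proof of the last theorem.

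**Theorem 4.** (a) *Let $1\le p\le2$, and suppose the minima in* (17) *are attained and computed exactly. Then, at every step $N$ before an exact solution is found,*
$$F(y^N)+g(\bar x^N)\le0,\qquad\|A\bar x^N-b\|\le c_NLR\le\frac{\pi LR}{N^2}.$$
*In particular,* (2) *is met for every $\varepsilon\ge0$ within $\lceil\sqrt{\pi LR/\tilde\varepsilon}\,\rceil$ steps.*

(b) *For every dual method making $N$ calls and all $\varepsilon,\delta>0$, there is a problem* (1) *with $p=2$ and $Q=\mathbb R^{2N+1}$ on which the output has gap greater than $\varepsilon$ or residual at least $(c_N-\delta)LR$.*

**Remark 5.** By (21), $c_N/\gamma_N\to4$. Thus, for $p=2$, Theorem 2(a) asymptotically halves the number of steps that any dual method needs for a given residual. Low-dimensional searches go back to Nemirovski and Yudin and were applied to (1) in [2]. Method (17) differs in its choice of search directions and weights.

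**Remark 6.** The upper bounds above do not depend on the dimension, and we claim their optimality only for $p=2$. For related problems in the 1-norm, namely matrix games [15] and quadratic minimization over a ball [16], better exponents are known.

## REFERENCES

1. A. S. Anikin, A. V. Gasnikov, P. E. Dvurechensky, A. I. Tyurin, and A. V. Chernov, "Dual approaches to the minimization of strongly convex functionals with a simple structure under affine constraints," Comput. Math. Math. Phys. **57** (8), 1262–1276 (2017).
2. Yu. Nesterov, A. Gasnikov, S. Guminov, and P. Dvurechensky, "Primal-dual accelerated gradient methods with small-dimensional relaxation oracle," arXiv:1809.05895.
3. D. Kim and J. A. Fessler, "Optimized first-order methods for smooth convex minimization," Math. Program. **159**, 81–107 (2016).
4. B. Grimmer and A. L. Wang, "Implicit primal-dual guarantees in unconstrained first-order minimization," arXiv:2607.20875.
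5. A. S. Nemirovsky, "Information-based complexity of linear operator equations," J. Complexity **8**, 153–175 (1992).
6. Yu. Nesterov, "Smooth minimization of non-smooth functions," Math. Program. **103**, 127–152 (2005).
7. A. Chambolle and T. Pock, "A first-order primal-dual algorithm for convex problems with applications to imaging," J. Math. Imaging Vision **40**, 120–145 (2011).
8. L. Condat, "A primal-dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms," J. Optim. Theory Appl. **158**, 460–479 (2013). For the sum of two proximable functions, an accelerated splitting with an optimal distance constant, analogous to the bound $R/(2k-1)$ in Section 3, is given by G. M. Chari, U. Jang, E. K. Ryu, and B. Açıkmeşe, "Optimal acceleration for proximal minimization of the sum of convex and strongly convex functions," preprint (2026; cited from memory).
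9. Y. Drori and A. B. Taylor, "Efficient first-order methods for convex minimization: A constructive approach," Math. Program. **184**, 183–220 (2020).
10. H. Kim, E. K. Ryu, and S. Das Gupta, "A domain-specific harness for end-to-end automation of optimization research," arXiv:2608.07407.
11. R. T. Rockafellar, *Convex Analysis* (Princeton Univ. Press, Princeton, 1970).
12. Yu. Nesterov, *Introductory Lectures on Convex Optimization* (Kluwer, Boston, 2004).
13. G. H. Hardy, "A note on two inequalities," J. London Math. Soc. **11**, 167–170 (1936).
14. Y. Drori, "The exact information-based complexity of smooth convex minimization," J. Complexity **39**, 1–16 (2017).
15. I. Karmarkar, L. O'Carroll, and A. Sidford, "Solving matrix games with near-optimal matvec complexity," arXiv:2601.02347.
16. Y. Ouyang, "An $O(1/T^3)$ algorithm for minimizing convex quadratic functions over the $L_1$ ball," arXiv:2609.10314.
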